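# Changing Rewards Set the Limits of Quantum Regret Improvement in Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *episodic reinforcement learning* with quantum transition oracles when the reward is announced before each episode and may change. Ganguly, Wu, Wang and Aggarwal obtained the regret bound $O(H^2S^2A\log^2(SAHK))$ by an argument that never needs the reward to be fixed. We determine how far that bound can be improved in this generality.

If each visit allows one call to each of the $S$ next-state indicator oracles, the minimax regret for large $K$ is $H^2SA\log^2K$, up to a factor $O(\log^{5/2}S)$. Thus one factor of $S$ can be removed, but neither factor of $\log K$ can. With a single call per visit, the minimax regret is $\tilde\Theta(H^2S^{3/2}A)$ for the oracle that prepares the next-state superposition, and $\tilde\Theta(H^2S^2A)$ for indicator oracles.

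The lower bounds hold for rewards fixed in advance and agents with unlimited quantum memory. The upper bounds hold against an adaptive adversary who knows the environment.

## 1 Introduction

*Quantum mean estimation* reaches accuracy $1/n$ with $n$ oracle calls, where sampling reaches $1/\sqrt n$. In *reinforcement learning* (RL), this can turn $\sqrt K$ regret over $K$ episodes into polylogarithmic regret. Ganguly et al. (2023) considered a *Markov decision process* (MDP) with $S$ states, $A$ actions and horizon $H$. Their agent moves classically and has quantum access to the transitions it visits. For their algorithm QUCB-VI they derived the regret bound

$$O\big(H^2S^2A\log^2(SAHK)\big).\tag{1}$$

QUCB-VI estimates the whole transition kernel, with an error bound that covers all value functions at once, and it replans in every episode. No step of its analysis requires two episodes to share a reward. So (1) also applies to an agent that serves a stream of different tasks in one unknown environment.

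This setting is demanding for quantum data. A classical sample can later be evaluated on any function, whereas an oracle call is spent before the later tasks are known. We therefore ask: *how much of (1) is necessary for an agent that must reuse its quantum data as the reward changes?*

The answer depends on what a visit provides. For large $K$ it is as follows.

| Calls per visit | Minimax regret | Tight up to |
|---|---|---|
| One to each indicator oracle (the architecture of Ganguly et al.) | $H^2SA\log^2K$ | $\log^{5/2}S$ |
| One to the next-state superposition oracle | $H^2S^{3/2}A$ | logarithms |
| One to a single indicator oracle | $H^2S^2A$ | logarithms |

Our contributions are these.

1. We give an algorithm attaining all three rates against adaptively chosen rewards (Theorem 1). Its main component answers adaptive queries almost as accurately as fixed ones, using $O(\log S)$ independent estimates.
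2. We prove an $\Omega(H^2SA\log^2K)$ lower bound (Theorem 2). It needs only $O(\log K)$ reward changes, on a schedule known to the agent.
3. We prove the lower bounds with $S^{3/2}$ and $S^2$ (Theorem 3). With the superposition oracle, the regret is at least the classical rate $\sqrt{H^3SAK}$ for $SAH\le K\le HS^2A$.

The upper bounds include a single fixed reward as a special case. The lower bounds use changing rewards, and we do not claim them for a fixed reward.

Section 2 reviews earlier work and Section 3 defines the model. Section 4 presents the algorithm, which Section 5 analyzes. Section 6 proves the lower bounds, and Section 7 lists the remaining gaps.

## 2 Background and Related Work

**Classical reinforcement learning:** For a fixed reward and $K\ge SAH$, the minimax regret is $\tilde\Theta(\sqrt{H^3SAK})$ (Azar et al., 2017; Domingues et al., 2021; Zhang et al., 2024). Wu et al. (2021) studied rewards announced by an adversary before each episode. Our hard MDPs combine the waiting construction of Domingues et al. with perturbations of a uniform law, as used for reward-free exploration by Jin et al. (2020).

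**Adaptive data analysis:** Hardt and Rothblum (2010) answer many queries with a multiplicative-weights learner that rarely updates. Dwork et al. (2015) control overfitting through the description length of the transcript. We apply both ideas to differences of independent estimates. Related uses of differences appear in robust streaming (Woodruff and Zhou, 2021).

With polylogarithmic dependence on the domain size and the number of queries, differential privacy gives accuracy $\varepsilon$ from order $\varepsilon^{-3}$ samples (Bassily et al., 2016). This is optimal for mechanisms that must also be accurate on their sample (Lyu and Talwar, 2025). Our mechanism does not meet that extra requirement, and it loses no power of $\varepsilon$.

**Quantum mean estimation:** Building on gradient estimation (Jordan, 2005), van Apeldoorn (2021) estimates a distribution on $S$ points with $\tilde O(S/\varepsilon)$ calls in $\ell_1$ and $\tilde O(\sqrt S/\varepsilon)$ calls in $\ell_2$. Both bounds are nearly optimal for small $\varepsilon$; see also Cornelissen et al. (2022). Our estimators combine this approach with the superreplication of phase gates (Dür et al., 2015). We use the following result.

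**Lemma 1** (Low and Chuang, 2019; Gilyén et al., 2019). *Let $W$ be a unitary whose block $\mathsf H=(\langle0|\otimes I)W(|0\rangle\otimes I)$ is Hermitian. Let $t\ge0$ and $\varepsilon\in(0,1)$. There is a circuit with $O(t+\log(2/\varepsilon))$ controlled calls to $W$ and $W^\dagger$, not otherwise depending on $W$, that maps each state $|0\rangle|\phi\rangle$ to within distance $\varepsilon$ of $|0\rangle e^{-it\mathsf H}|\phi\rangle$.*

**Quantum reinforcement learning:** Polylogarithmic regret was obtained for bandits by Wan et al. (2023), and for MDPs by Ganguly et al. (2023) and Zhong et al. (2024). Both tabular MDP bounds are quadratic in $S$. Ambainis et al. (2025) point out that amplitude estimation cannot be run on stored copies of a state. Accordingly, we count every oracle call and require it to be made during a visit.

For fixed rewards, Liu et al. (2026) show that the minimax regret of $A$-armed quantum bandits is $\Theta(A\log(1+K/A))$, with a single logarithm. Their lower bound tests a point against an interval. Lemma 4 is a version of that test, and Theorem 2 applies it at many scales. Hu et al. (2026) study quantum bandits whose unknown means drift, which forces polynomial regret. In our problem the unknown part of the environment is stationary.

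## 3 Problem Formulation

The MDP has steps $h=0,\dots,H-1$, unknown kernels $P_h$ and a start state $s_0$. A *cell* is a triple $(h,s,a)$. Before episode $k$, the agent is told all rewards $r_h^k(s,a)\in[0,1]$. Let $V_h^{*,k}$ be the optimal value function for these rewards. The regret is

$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\Big(V_0^{*,k}(s_0)-\sum_{h=0}^{H-1}r_h^k(s_h^k,a_h^k)\Big).$$

A reward sequence is *oblivious* if it is fixed before the interaction. An *adaptive adversary* knows the MDP and the algorithm, and chooses $r^k$ after seeing all earlier trajectories and policies. It does not see the agent's internal memory.

Consider a cell with next-state law $p=P_h(\cdot\mid s,a)$. Its one-qubit *indicator oracles* $U_{s'}$ and its *joint oracle* $U$ are unitaries with

$$U_{s'}|0\rangle=\sqrt{1-p_{s'}}\,|0\rangle+\sqrt{p_{s'}}\,|1\rangle,\qquad U|\mathbf 0\rangle=\sum_{s'}\sqrt{p_{s'}}\,|s'\rangle .$$

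As in the one-hot encoding of Ganguly et al., $|\mathbf 0\rangle$ is orthogonal to every $|s'\rangle$. The oracles are the same at every visit and are otherwise arbitrary.

A *call* applies an oracle or its inverse, possibly controlled, to the agent's quantum memory. That memory persists across episodes. After choosing its action, the agent observes an ordinary sample of the next state and may call the oracles of the visited cell. We index three access models by $\beta$:

- $\beta=0$: one call to each indicator oracle.
- $\beta=\tfrac12$: one call to the joint oracle.
- $\beta=1$: one call to one indicator oracle of the agent's choice.

Logarithms are natural unless a base is shown, and all implied constants are absolute.

## 4 Algorithmic Framework

The algorithm converts oracle calls into classical estimates that are accurate in each fixed direction.

**Definition 1** (Sketch). A random vector $\hat p\in\mathbb R^S$ is a *$\sigma$-sketch* of $p$ if, for every fixed $f\in[-1,1]^S$ and $x\ge0$,

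$$\Pr\big[|\langle f,\hat p-p\rangle|>\sigma\sqrt x\,\big]\le3e^{-x}.$$

The value functions used in planning are not fixed, because they depend on earlier uses of the estimate. A union bound over all $f$ would lose a factor $\sqrt S$. Algorithm 1 avoids this loss. It takes several sketches and learns a correction from each one to the next, with geometrically decreasing update budgets.

Given $\sigma$ and a confidence parameter $L$, put $J=\lceil\log_2S\rceil+1$ and $\lambda=2\sigma\sqrt{10L\log(2S)}$. For $j=1,\dots,J$, put

$$M_j=2^{J-j},\qquad \alpha_j=2\sigma\sqrt{5M_jL},\qquad \eta_j=\sqrt{2\log(2S)/M_j},$$

$$\Phi_j(v)=\eta_j^{-1}\log\sum_s2\cosh(\eta_jv_s).$$

> **Algorithm 1: Cascade**
>
> **Input:** sketches $\hat p_0,\dots,\hat p_J$.
>
> 1. For each level $j=1,\dots,J$, set $\Delta_j=\hat p_j-\hat p_{j-1}$ and $v_j=0$. Throughout, $w_j$ denotes $\alpha_j\nabla\Phi_j(v_j)$.
> 2. On a query $f\in[-1,1]^S$, do the following for each $j$. While $|\langle f,\Delta_j-w_j\rangle|>\lambda$ and level $j$ has made fewer than $M_j$ updates in total, update $v_j\leftarrow v_j+\operatorname{sign}(\langle f,\Delta_j-w_j\rangle)\,f$.
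> 3. Return $\mathrm{ans}(f)=\langle f,\hat p_0+\sum_jw_j\rangle$ and wait for the next query.

Algorithm 2 keeps one cascade per cell and uses $L=4\log(2SAHK)$. It splits the visits to each cell into consecutive *windows* of lengths $1,2,4,\dots$. A window of length $n$ is *long* if $n'=\lfloor n/(J+1)\rfloor\ge C_1S^\beta L$, where $C_1$ is the constant of Lemma 2.

> **Algorithm 2: Cascade-VI**
>
> Initially every cell has bonus $b_{h,s,a}=H$ and answers $0$ to all queries. In episode $k$:
>
> 1. Receive $r^k$ and set $\hat V_H^k=0$.
> 2. For $h=H-1,\dots,0$ and all $(s,a)$, let $\hat Q_h^k(s,a)$ be $r_h^k(s,a)+H\,\mathrm{ans}_{h,s,a}(\hat V_{h+1}^k/H)+b_{h,s,a}$, clipped to $[0,H]$. Set $\hat V_h^k(s)=\max_a\hat Q_h^k(s,a)$.
> 3. Play the greedy policy $\pi^k$. Use the calls of each long window to run the circuit of Lemma 2 a total of $J+1$ times, with fresh registers and $n'$ visits per run.
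> 4. When a long window ends, replace the cell's cascade by one built from these outputs, with $\sigma=C_1S^\beta\sqrt L/n'$. Set $b_{h,s,a}=9H\sigma J^{3/2}\sqrt L$.

## 5 Regret Results for Cascade-VI

### 5.1 Main Result: Regret Upper Bound

**Theorem 1.** *In access model $\beta\in\{0,\frac12,1\}$, for every MDP and every adaptive adversary, Cascade-VI satisfies*

$$\mathrm{Reg}(K)=O\Big(H^2S^{1+\beta}A\,\log^{5/2}(2S)\,\log(2SAHK)\,\log(2K)\Big).$$

Section 5.2 constructs the sketches and Section 5.3 analyzes the cascade. Section 5.4 combines them.

### 5.2 Sketches from Oracle Calls

**Lemma 2.** *There is a constant $C_1$ with the following property. Let $L\ge1$ and $n\ge C_1S^\beta L$. The calls of $n$ visits to a cell suffice to run a fixed circuit whose classical output is within total variation distance $4Se^{-L}$ of a $\sigma$-sketch of the cell's law $p$, where $\sigma=C_1S^\beta\sqrt L/n$.*

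*Proof.* We will choose an integer $R$ with $R^2\ge8L$. Put $N=2\lfloor R^2/(8L)\rfloor$, so that $R^2/(8L)\le N\le R^2/(4L)$.

For each state $s$, prepare a block of $N$ qubits in $|0\rangle$, and let $\mathbf Y_s$ be the sum of their Pauli $Y$ operators. The unitary $\exp(-i\sum_s\varphi_s\mathbf Y_s)$ takes each qubit of block $s$ to $\cos\varphi_s|0\rangle+\sin\varphi_s|1\rangle$.

In the initial state, the eigenvalue $y_s$ of $\mathbf Y_s$ is distributed as a sum of $N$ independent signs. By Hoeffding's inequality, the eigenspaces with $\|y\|_\infty>R$ have total weight at most $2Se^{-2L}$. It therefore suffices to apply the phase $e^{-i\langle\varphi,y\rangle}$ when $\|y\|_\infty\le R$. This truncation changes the final state by at most $2\sqrt{2S}e^{-L}\le3Se^{-L}$ in norm.

*Indicator oracles.* Take $R=\lfloor n/S^\beta\rfloor$, so each indicator oracle can be called $R$ times, and take $\varphi_s=\arcsin\sqrt{p_s}$. With $Z$ the Pauli matrix, $U_sZU_s^\dagger Z=e^{-2i\varphi_sY}$. The integer $y_s$ is even. Controlled on $y$, prepare an ancilla with $Y$-eigenvalue $\operatorname{sign}(y_s)$, apply this operator to it $|y_s|/2$ times, and uncompute the ancilla. This produces the required phase with at most $R$ calls.

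Measure all qubits, and let $\hat p_s$ be the fraction of ones in block $s$. In the untruncated experiment, $N\langle f,\hat p-p\rangle$ is a sum of independent centered terms. They are bounded by $1$ and have total variance at most $N$. For $x\le N$, Bernstein's inequality bounds each tail beyond $3\sqrt{Nx}$ by $e^{-x}$.

In particular, $\Pr[\|\hat p\|_1>4]\le e^{-N}$, and in that event we output $0$ instead. The error is then always at most $5$, which covers $x>N$. The result is a $5/\sqrt N$-sketch.

*Joint oracle.* Take $\varphi_s=p_s/2$. Let $W$ apply $U$, then rotate an ancilla to have amplitude $y_s/R$ on $|0\rangle$, controlled on $y$ and $s$, and then apply $U^\dagger$. Use amplitude $0$ when $\|y\|_\infty>R$. The block of $W$ in Lemma 1 is diagonal, with entry $\langle p,y\rangle/R$ when $\|y\|_\infty\le R$.

Apply Lemma 1 with $t=R/2$ and $\varepsilon=e^{-L}$. It uses $O(R+L)$ calls, so we may take $R=\Theta(n)$. For large $C_1$ we then have $N\ge S$.

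Measure every qubit in the Pauli $X$ basis. In the ideal experiment, the average $\bar X_s$ of block $s$ has mean $\sin p_s$. Fix a $C^2$ function $\chi$ on $[-1,1]$ that equals $\arcsin$ on $[0,\sin1]$, and output $\hat p_s=\chi(\bar X_s)$.

By Taylor's theorem, $\langle f,\hat p\rangle$ has bias $O(S/N)$, which is $O(\sqrt{S/N})$. Each of the $SN$ independent outcomes affects it by $O(1/N)$. McDiarmid's inequality bounds its deviation from its mean by $O(\sqrt{Sx/N})$, except with probability $2e^{-x}$. Definition 1 is vacuous for $x\le1$, so the bias is absorbed. We obtain an $O(\sqrt{S/N})$-sketch. ∎

### 5.3 Transition Model Error for Adaptive Queries

An *analyst* chooses each query as a function of the earlier answers and of a random seed independent of the sketches. The analyst may know $p$.

**Lemma 3.** *Let $\hat p_0,\dots,\hat p_J$ be independent $\sigma$-sketches of $p$, and let $L\ge\log(2K+1)$. For any analyst making at most $K$ queries, with probability at least $1-12e^{-L}$ every answer of Algorithm 1 satisfies*

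$$|\mathrm{ans}(f)-\langle f,p\rangle|\le9\sigma J^{3/2}\sqrt L .$$

*Proof.* Fix the analyst's seed. The *record* of level $i$ lists the query index and the sign of each of its updates. It takes at most $(2K+1)^{M_i}$ values.

*Step 1: the final vectors correlate weakly with the differences.* We claim that, except with probability $6e^{-M_jL}$, the final value of $v_j$ satisfies

$$\langle v_j,\Delta_j\rangle\le\alpha_j\|v_j\|_\infty.\tag{2}$$

For a fixed vector in place of $v_j$, two applications of Definition 1 bound the failure probability by $6e^{-5M_jL}$.

For $j=1$, take a union bound over the $2^S$ sign vectors. Since $M_1\ge S$, we get $\|\Delta_1\|_1\le\alpha_1$ with the claimed probability, and (2) follows.

For $j\ge2$, condition on $\hat p_0,\dots,\hat p_{j-2}$. Given the records of levels $j-1,\dots,J$, the whole interaction can be replayed. Levels up to $j-2$ run on their known differences, the other levels follow their records, and each answer determines the next query.

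Since $\sum_{i\ge j-1}M_i<4M_j$, there are at most $e^{4M_jL}$ tuples of records. Each tuple gives a candidate for the final $v_j$ that does not depend on $\hat p_{j-1}$ or $\hat p_j$. The true $v_j$ is one of these candidates, so a union bound proves the claim.

*Step 2: no budget is exhausted.* Assume (2), and suppose level $j$ makes $M_j$ updates. Let $g_1,\dots,g_{M_j}$ be the added vectors, and let $v^{(t)}=g_1+\dots+g_t$. For $\|g\|_\infty\le1$, Hoeffding's lemma gives

$$\Phi_j(v+g)\le\Phi_j(v)+\langle g,\nabla\Phi_j(v)\rangle+\eta_j/2.$$

Also $\Phi_j(0)=\log(2S)/\eta_j$ and $\Phi_j(v)\ge\|v\|_\infty$. Summing over the updates yields

$$\sum_t\langle g_t,\nabla\Phi_j(v^{(t-1)})\rangle\ge\|v_j\|_\infty-\sqrt{2M_j\log(2S)}.$$

Each update satisfies $\langle g_t,\Delta_j-\alpha_j\nabla\Phi_j(v^{(t-1)})\rangle>\lambda$. Therefore

$$M_j\lambda<\langle v_j,\Delta_j\rangle-\alpha_j\|v_j\|_\infty+\alpha_j\sqrt{2M_j\log(2S)}\le M_j\lambda,$$

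which is a contradiction.

If (2) holds at all levels, every loop thus ends with $|\langle f,\Delta_j-w_j\rangle|\le\lambda$. By telescoping, $|\mathrm{ans}(f)-\langle f,\hat p_J\rangle|\le J\lambda$.

*Step 3: the last sketch stays accurate.* Condition on $\hat p_0,\dots,\hat p_{J-1}$. The record of level $J$ now determines the interaction, so at most $K(2K+1)\le e^{2L}$ queries can arise. Except with probability $3e^{-L}$, all of them satisfy $|\langle f,\hat p_J-p\rangle|\le\sigma\sqrt{3L}$.

The total failure probability is at most $6\sum_je^{-M_jL}+3e^{-L}\le12e^{-L}$. Since $\log(2S)\le J$, the error $J\lambda+\sigma\sqrt{3L}$ is at most $9\sigma J^{3/2}\sqrt L$. ∎

**Interpretation of Lemma 3:** The analyst may overfit the early sketches badly. Correcting one sketch, however, reveals only about half as much about the next. The error stays linear in $\sigma$, which is what keeps the regret polylogarithmic.

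### 5.4 Proof of Theorem 1

The sketch circuits are fixed and act on separate registers. We may therefore draw all their outputs independently in advance, and reveal each one when its window ends. By Lemma 2, they can be coupled with independent exact sketches, at a cost of $4Se^{-L}$ per circuit.

Fix one cascade. The environment, the adversary and the rest of the algorithm depend on its sketches only through its answers. Together they form an analyst who makes at most one query per episode, so Lemma 3 applies.

There are at most $SAHK$ windows, each with $J+1\le2S$ circuits. Hence, except with probability $20S^3AHKe^{-L}\le2/(KH)$, all episodes and cells satisfy

$$\big|H\,\mathrm{ans}_{h,s,a}(\hat V_{h+1}^k/H)-\langle\hat V_{h+1}^k,P_h(\cdot\mid s,a)\rangle\big|\le b_{h,s,a}.\tag{3}$$

For a cell without a cascade, (3) is trivial.

The rest is the optimism argument used by Ganguly et al. Suppose (3) holds in episode $k$, an event determined before that episode is played. With $y=r_h^k(s,a)+\langle\hat V_{h+1}^k,P_h(\cdot\mid s,a)\rangle$, we have

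$$\min\{H,y\}\le\hat Q_h^k(s,a)\le y+2b_{h,s,a}.$$

The left inequality gives $\hat V_h^k\ge V_h^{*,k}$ by backward induction. Unrolling the right inequality along $\pi^k$ then bounds the episode's regret by twice the expected sum of the bonuses it visits. So $\mathrm{Reg}(K)$ is at most $2$ plus twice the expected sum of all visited bonuses.

Each cell has $O(S^\beta JL)$ visits before its first long window ends, each with bonus $H$. A later window of length $2n$ has bonus $O(HS^\beta J^{5/2}L/n)$, so it contributes $O(HS^\beta J^{5/2}L)$. Summing over $O(\log(2K))$ windows and $SAH$ cells gives the theorem. ∎

## 6 Regret Lower Bounds

### 6.1 Main Results: Dependence on Episodes and States

**Theorem 2.** *There is a constant $C_0$ such that the following holds for $S\ge8$, $A\ge2$, $H\ge3$ and $K\ge C_0HS^2A$. There is a reward sequence, depending only on $(S,A,H,K)$ and changing $O(\log K)$ times, on which every agent in any of the three models has, for some MDP,*

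$$\mathrm{Reg}(K)=\Omega\Big(H^2SA\log^2\frac K{HS^2A}\Big).$$

**Theorem 3.** *Let $A\ge2$, $H\ge3$, $S\ge72\log(AH)$ and $K\ge SAH$. For every agent in model $\beta$, there are an MDP and an oblivious reward sequence with*

$$\mathrm{Reg}(K)=\Omega\Big(\min\big\{\sqrt{H^3SAK},\;H^2S^{1+\beta}A\big\}\,\log\Big(2+\frac K{HS^{1+2\beta}A}\Big)\Big).$$

For $\beta=0$ and $K\ge C_0(SAH)^3$, Theorems 1 and 2 match within a factor $O(\log^{5/2}S)$. For each $\beta$ and $K\ge HS^{1+2\beta}A$, Theorems 1 and 3 match within logarithmic factors.

Section 6.2 describes the hard MDPs, and Sections 6.3 and 6.4 prove one lemma for each theorem. The theorems follow in Sections 6.5 and 6.6.

### 6.2 Hard Environments

Put $\ell=\lfloor S/8\rfloor$, $H_0=\lfloor(H-1)/2\rfloor$ and $H_1=H-1-H_0\ge H/3$.

From $s_0$, every action leads to a uniformly random one of $\ell$ *context* states. In a context $x$, at steps $1\le h\le H_0$, one action stays at $x$. Each other action $a$ defines an *exit* $c=(h,x,a)$, which leads to a random absorbing state. After step $H_0$, every action stays in place. Unused states are unreachable.

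Rewards depend only on the state and are paid only during the last $H_1$ steps. The number of exits is $D=\ell(A-1)H_0$, and $SAH/128\le D\le SAH$. Each episode takes at most one exit.

The indicator oracles are real rotations. For $\psi=\sum_s\sqrt{p_s}|s\rangle$, the joint oracle is the reflection

$$U=I-(|\mathbf 0\rangle-\psi)(|\mathbf 0\rangle-\psi)^\dagger.\tag{4}$$

**Family I.** There are two absorbing states, with rewards $1$ and $0$. Exit $c$ reaches the first with probability $\sin^2\theta_c$.

**Family II.** Here $S\ge72\log(AH)$, so $\ell\ge8\log(AH)$. By the Gilbert–Varshamov argument, there are at least $e^{\ell/8}\ge AH$ words in $\{\pm1\}^\ell$ with pairwise Hamming distance at least $\ell/4$. Assign a distinct word to each pair $(h,a)$ that defines exits.

The absorbing states are $2\ell$ *tags* $\tau_i^\pm$ and $2d$ *outcomes* $o_i^\pm$, where $1\le d\le\ell$. An exit $c$ with word $y$ has the law

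$$P_c(\tau_i^{y_i})=\frac1{2\ell}\quad(i\le\ell),\qquad P_c(o_i^\pm)=\frac{1\pm u_{c,i}}{4d}\quad(i\le d),\qquad |u_{c,i}|\le\frac1{16}.$$

### 6.3 Testing a Point Against an Interval

**Lemma 4.** *Let $m\ge1$ be an integer and let $\epsilon>0$. Let $g:\mathbb R\to[0,1]$ be a trigonometric polynomial of degree at most $m/(4\epsilon)$, with $g(\theta_0)\ge\frac12$. Then $g(\theta)\ge9^{-m}/4$ for some $\theta\in[\theta_0+\epsilon,\theta_0+2\epsilon]$.*

*Proof.* Let $E$ be translation by $\epsilon/m$. By Bernstein's derivative inequality, $I-E$ has norm at most $1/4$ on trigonometric polynomials of this degree, in the supremum norm. Expand

$$I=\sum_{i=0}^{2m-1}\binom{2m-1}iE^i(I-E)^{2m-1-i}.$$

The terms with $i<m$ have total norm at most $4^{m-1}4^{-m}=1/4$. The other terms form a combination of $E^m,\dots,E^{2m-1}$ whose coefficients have absolute sum at most $3^{2m-1}$. Evaluating at $\theta_0$ gives

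$$\tfrac12\le\tfrac14+9^m\max_{m\le i<2m}g(\theta_0+i\epsilon/m).\qquad∎$$

**Interpretation of Lemma 4:** Excluding an advantage $\epsilon$ with failure probability $K^{-\Omega(1)}$ takes order $\log K/\epsilon$ visits, and hence order $\log K$ regret. A changing reward can impose this cost at order $\log K$ different values of $\epsilon$.

### 6.4 Prediction in a Direction Revealed Later

**Lemma 5.** *In Family II, let $u_{c,i}=\bar u_{c,i}+\epsilon z_{c,i}$, where $\bar u$ is fixed and the $z_{c,i}$ are independent uniform signs. Fix the rewards of the first $k-1$ episodes. Let $f\in\{\pm1\}^d$ and an exit $c$ be uniform, and independent of each other, of $z$ and of those episodes. Suppose episode $k$ has the context of $c$ and a reward determined by $(f,c)$. Then every agent in model $\beta$ satisfies*

$$\Big|\mathbb E\big[\langle f,z_c\rangle\,\mathbf 1\{c\text{ is taken in episode }k\}\big]\Big|\le2\sqrt{k\,(\epsilon^2+2\epsilon d^{1/2-\beta})/D}.$$

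*Proof.* We use a potential argument in the style of the adversary method (Ambainis, 2002). Purify the agent and the environment, keeping all classical outcomes in a history register. The global state is a unit vector $\Psi(z)$. We regard $\Psi$ as an element of $L^2$ over uniform $z$.

For $\nu=(c,i)$, write $\Psi=a+z_\nu\partial_\nu\Psi$, where $a$ and $\partial_\nu\Psi$ do not depend on $z_\nu$. Let $X_\nu$ flip $z_\nu$, and let $Z_\nu$ multiply by $z_\nu$. Put

$$\mathcal N=\sum_\nu\frac{I-X_\nu}2,\qquad \mathcal I=\langle\Psi,\mathcal N\Psi\rangle=\sum_\nu\|\partial_\nu\Psi\|^2.$$

The commutator $[\mathcal N,Z_\nu]=Z_\nu X_\nu$ is unitary. Initially $\mathcal I=0$, and operations independent of $z$ preserve $\mathcal I$.

The remaining operations are transitions and calls at exits. They are controlled by orthogonal projectors on the history register, and these projectors commute with $\mathcal N$. We may therefore bound the increase of $\mathcal I$ on a normalized branch, and then weight it by the probability of that branch.

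The next-state vector of exit $c$ has the form $\psi(z)=\psi_0+\sum_iz_{c,i}\phi_i$. The vector $\phi_i$ is supported on $o_i^\pm$, so the $\phi_i$ are orthogonal. For $|u|\le1/16$, the derivative of $\sqrt{(1\pm u)/(4d)}$ is at most $1/\sqrt{15d}$ in absolute value. Hence $\|\phi_i\|^2\le\epsilon^2/(4d)$.

*A transition* appends $\psi(z)$ in a fresh register. This multiplies $\langle\Psi,X_{c,i}\Psi\rangle$ by $1-2\|\phi_i\|^2$ and leaves the terms of other exits unchanged. So $\mathcal I$ increases by at most $\sum_i\|\phi_i\|^2\le\epsilon^2$.

*A call* to a unitary $W$ increases $\mathcal I$ by at most $\|W^\dagger\mathcal NW-\mathcal N\|=\|[\mathcal N,W]\|$. The same bound holds for inverse and controlled calls.

For the joint oracle, (4) reads $U=I-VV^\dagger$, where $V$ multiplies a scalar function of $z$ by $|\mathbf 0\rangle-\psi(z)$. We have $\|V\|=\sqrt2$ and

$$[\mathcal N,V]=-\sum_iZ_{c,i}X_{c,i}\otimes\phi_i.$$

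Orthogonality of the $\phi_i$ gives $\|[\mathcal N,V]\|^2=\sum_i\|\phi_i\|^2\le\epsilon^2/4$. Thus $\|[\mathcal N,U]\|\le2\|V\|\,\|[\mathcal N,V]\|\le2\epsilon$.

The indicator oracle of $o_i^\pm$ has the form $W_0+z_{c,i}W_1$. Its probability is at most $17/64$, so $\arcsin$ has derivative less than $2$ at the relevant amplitudes. Therefore

$$\|[\mathcal N,W]\|=\|W_1\|\le2\epsilon/\sqrt{15d}\le\epsilon/\sqrt d.$$

A visit makes at most $2d$ such calls when $\beta=0$, and at most one when $\beta=1$. The other indicator oracles do not depend on $z$.

Each episode takes at most one exit. At the start of episode $k$, we conclude that

$$\mathcal I\le k\,(\epsilon^2+2\epsilon d^{1/2-\beta}).$$

Given $(f,c)$, no operation in episode $k$ depends on $z$ until an exit has been chosen. The probability of taking $c$ is thus $\langle\Psi(z),O\Psi(z)\rangle$, where $0\preceq O\preceq I$ depends on $(f,c)$ but not on $z$. Averaging over $z_\nu$ shows that

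$$\mathbb E_z\big[z_\nu\langle\Psi(z),O\Psi(z)\rangle\big]=2\operatorname{Re}\langle\Psi,O\,\partial_\nu\Psi\rangle .$$

The quantity in the lemma is therefore at most $2\,\mathbb E_{f,c}\|\sum_if_i\partial_{c,i}\Psi\|$. By Jensen's inequality and the independence of the $f_i$, this is at most $2\sqrt{\mathcal I/D}$. ∎

**Interpretation of Lemma 5:** An agent may postpone its measurement until it sees the reward, so it need not ever hold a classical estimate of the kernel. The lemma covers such agents because $O$ may depend on $f$.

### 6.5 Proof of Theorem 2

Use Family I. Put $m=\lfloor\log_{100}(K/(HS^2A))\rfloor$, which we may assume is large by the choice of $C_0$. Form $m$ epochs of $T=\lfloor K/m\rfloor$ episodes. In epoch $j=1,\dots,m$, every context pays $\frac12+\frac{\epsilon_j}2$, where $\epsilon_j=2^{-j-1}$. Leftover episodes have zero reward.

In the *base MDP*, all angles equal $\pi/4$. Let $N_{c,j}$ count the visits to exit $c$ up to the end of epoch $j$, and let $n_j=\lfloor m/(24\epsilon_j)\rfloor$. Define $g_{c,j}(\theta)$ as the probability that $N_{c,j}\le n_j$ when $\theta_c=\theta$ and the other angles equal $\pi/4$.

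With amplitudes $\sin\theta$ and $\cos\theta$, the process makes sense for every real $\theta$, so $0\le g_{c,j}\le1$. Stop the process when the agent selects $c$ for the $(n_j+1)$-st time. Each earlier visit raises the trigonometric degree of a purified branch by at most $3$: one for the transition and at most two for the calls. So $g_{c,j}$ has degree at most $6n_j\le m/(4\epsilon_j)$.

*Case 1: $g_{c,j}(\pi/4)<\frac12$ for all $c$ and $j$.* In the base MDP we then have $\mathbb EN_{c,j}\ge(n_j+1)/2\ge m/(48\epsilon_j)$. Taking an exit in epoch $j$ loses $H_1\epsilon_j/2$. With $N_{c,0}=0$, summation by parts gives

$$\mathrm{Reg}(K)=H_1\sum_{c,j}\frac{\epsilon_j}2\,\mathbb E[N_{c,j}-N_{c,j-1}]\ge H_1\sum_{c,j}\frac{\epsilon_j}4\,\mathbb EN_{c,j}\ge\frac{H_1Dm^2}{192}.$$

*Case 2: $g_{c,j}(\pi/4)\ge\frac12$ for some $c$ and $j$.* Lemma 4 gives $\theta\in[\frac\pi4+\epsilon_j,\frac\pi4+2\epsilon_j]$ with $g_{c,j}(\theta)\ge9^{-m}/4$. Consider the MDP with $\theta_c=\theta$. We have

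$$\sin^2\theta\ge\tfrac12+\tfrac12\sin2\epsilon_j\ge\tfrac12+\tfrac34\epsilon_j.$$

So every episode of epoch $j$ that reaches the context of $c$ and does not take $c$ loses at least $H_1\epsilon_j/4$.

That context occurs at least $T/(2\ell)$ times in epoch $j$, except with probability $e^{-T/(8\ell)}$. Moreover, $T/\ell\ge100^mSAH/(2m)$. For large $m$ this gives $e^{-T/(8\ell)}\le9^{-m}/8$ and $n_j\le m2^m\le T/(4\ell)$. Since every episode has nonnegative expected regret,

$$\mathrm{Reg}(K)\ge\frac{9^{-m}}8\cdot\frac T{4\ell}\cdot\frac{H_1\epsilon_j}4\ge\frac{(100/18)^m}{512\,m}\,H_1SAH\ge H_1Dm^2$$

for large $m$. In both cases the regret is $\Omega(H^2SAm^2)$. ∎

If every visit allows $q$ times as many calls, the degree grows by at most a factor $q$. The same proof then gives the bound divided by $q$.

### 6.6 Proof of Theorem 3

Use Family II. Take $d=1$ if $\beta=0$, and $d=\min\{\ell,\lfloor(K/D)^{1/(2\beta)}\rfloor\}$ otherwise. With $\kappa=48^{-2}$, define

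$$K_j=2^jd^{2\beta}D,\qquad\epsilon_j=\kappa\,2^{-j}d^{1/2-\beta}\qquad(j=0,\dots,m),$$

where $m$ is the largest index with $K_m\le K$. Epoch $j$ consists of the episodes in $(K_{j-1},K_j]$, with $K_{-1}=0$. Later episodes have zero reward.

Draw independent uniform sign arrays $z^{(0)},\dots,z^{(m)}$ and set $u=\sum_j\epsilon_jz^{(j)}$. In all three models $d^{1/2-\beta}\le1$, so $|u_{c,i}|\le2\kappa\le1/16$.

For each episode of epoch $j$, independently draw a uniform $f\in\{\pm1\}^d$ and a uniform pair $(h,a)$ among those that define exits. Let $y$ be the word of that pair. The rewards are as follows:

- The tags $\tau_i^{y_i}$ pay $1$, and the other tags pay $0$.
- The outcome $o_i^\pm$ pays $(1\pm f_i)/2$.
- The context $x$ pays $\frac34+\frac1{4d}\sum_{j'<j}\epsilon_{j'}\langle f,z^{(j')}_{(h,x,a)}\rangle$.

All of these choices are made before the interaction.

Fix an episode of epoch $j$, let $x$ be its context, and put $c=(h,x,a)$. Per paid step, exit $c$ earns $\frac34+\langle f,u_c\rangle/(4d)$ in expectation. Its advantage over staying at $x$ is

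$$G=\frac1{4d}\sum_{j'\ge j}\epsilon_{j'}\langle f,z_c^{(j')}\rangle .$$

Every other exit at $x$ loses at least $1/8$ on the tags and can recover at most $1/32$ from the perturbations, so it is worse than staying. The expected regret of the episode is therefore at least

$$H_1\big(\mathbb E\max\{G,0\}-\mathbb E[G\,\mathbf 1\{c\text{ is taken}\}]\big).\tag{5}$$

A sum of $d$ independent signs has mean absolute value at least $\sqrt{d/3}$. By Jensen's inequality over the scales $j'>j$,

$$\mathbb E\max\{G,0\}\ge\frac{\epsilon_j}{8\sqrt{3d}}.$$

For the second term of (5), fix $j'\ge j$. No reward up to the end of epoch $j$ depends on $z^{(j')}$. Condition on all other arrays and on the earlier rewards, and apply Lemma 5 with $\epsilon=\epsilon_{j'}$. Since

$$K_j\big(\epsilon_{j'}^2+2\epsilon_{j'}d^{1/2-\beta}\big)\le3\kappa dD,$$

the lemma gives $|\mathbb E[\langle f,z_c^{(j')}\rangle\mathbf 1\{c\text{ is taken}\}]|\le2\sqrt{3\kappa d}$. Using $\sum_{j'\ge j}\epsilon_{j'}\le2\epsilon_j$, we obtain

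$$\big|\mathbb E[G\,\mathbf 1\{c\text{ is taken}\}]\big|\le\epsilon_j\sqrt{3\kappa/d}=\frac{\epsilon_j}{16\sqrt{3d}}.$$

So (5) is at least $H_1\epsilon_j/(16\sqrt{3d})$. Epoch $j$ has at least $K_j/2$ episodes, and hence contributes $\Omega(HDd^\beta)$. Finally,

$$d^\beta=\Omega\big(\min\{S^\beta,\sqrt{K/D}\}\big),\qquad m+1=\Omega\Big(\log\Big(2+\frac K{HS^{1+2\beta}A}\Big)\Big).$$

Since $D=\Theta(SAH)$, the claimed bound holds on average over the random MDP and reward sequence. It therefore holds for some fixed choice of both. ∎

## 7 Conclusion and Future Work

With changing rewards and one call to each indicator oracle per visit, the bound of Ganguly et al. can be improved by a factor of $S$ and no further, up to $\log^{5/2}S$. With only one call per visit, the optimal exponent of $S$ is $3/2$ for the joint oracle and $2$ for indicator oracles. At these rates, adaptively chosen rewards cost at most logarithmic factors more than oblivious ones.

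Three gaps remain. We do not know whether the factor $\log^{5/2}S$ can be removed. For $\beta>0$ and large $K$, the regret divided by $H^2SA$ lies between order $S^\beta\log K+\log^2K$ and order $S^\beta\log^{5/2}(S)\log^2K$. For $\beta>0$ and $K$ much smaller than $HS^{1+2\beta}A$, we prove no upper bound matching Theorem 3.
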